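# Correcting sampling error in reinforcement learning when the critic cannot be learned

Claude

*Autonomous unpublished manuscript*

**Abstract**
The sampling error of Monte Carlo policy evaluation can be reduced by learning a critic or by re-weighting the data. Re-weighting has been proposed as the remedy when critics are hard to learn. In this article, we determine how far any method that reports a valid confidence bound can get ahead of critic learning. Let $\beta$ be the description length of the observations in one trajectory. We prove that every valid bound computed from $m$ trajectories is matched, in all environments simultaneously and with the exact Gaussian constant, by the doubly robust bound whose critic is learned from $O(\beta m^{3/2})$ trajectories. No function class, noise condition or regularity of the method is assumed. We also prove that the order $\beta m^{3/2}$ is necessary. More generally, when $N\gtrsim\beta m$ trajectories are too few to learn a useful critic, the best accuracy that can be certified has order $\min\{m^{-1/2},N/(\beta m^2)\}$.

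**Keywords** Reinforcement learning · Policy evaluation · Importance sampling · Confidence bounds

## 1 Introduction

Reinforcement learning (RL) relies on estimates of a policy's expected return from a limited number of trajectories. Part of the error in such estimates arises because the sampled actions do not occur in their expected proportions. The policy is known, so this *sampling error* is in principle removable.

There are two established ways to remove it. One learns an action-value function, or *critic*, and uses it as a control variate in the doubly robust estimator (Jiang and Li 2016). The other re-weights the data, as in the regression importance sampling (RIS) of Hanna, Niekum and Stone (2021). Those authors put re-weighting forward as an option for tasks in which action values are hard to learn (their Sect. 7.2). They also ask for a finite-sample theory, and whether re-weighting gives tighter exact confidence bounds (their Sects. 9.2 and 9.4).

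Behind these questions lies a more basic one: *can sampling error be removed, with a guarantee, from data that are too few to learn a critic?* Classical efficiency theory fixes the environment and lets the sample grow until every critic is learnable, so it does not address this question. Known finite-sample lower bounds concern particular kinds of function classes.

We answer the question for all methods and all classes of environments. Let $\beta$ be the horizon times the logarithm of the number of observations. Our first result turns any valid lower confidence bound on $m$ trajectories into a critic learner that uses $N=O(\beta m^{3/2})$ trajectories. In every environment, the bound falls short of the true value by at least

$$\frac{\kappa_\alpha\,\sigma-o(1)}{\sqrt m}$$

on average. Here $\sigma$ is the expected standard deviation of the doubly robust return with the learned critic, and $\kappa_\alpha$ is the constant of the usual Gaussian bound. Thus a learnable variance takes the place of the efficient variance, uniformly over problems of every size.

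One might expect that $O(m)$ training trajectories would suffice. Our second result shows that both the exponent $3/2$ and the factor $\beta$ are necessary. There are deterministic environments in which almost all sampling error can be removed, with a finite-sample guarantee, although $o(\beta m^{3/2})$ trajectories yield no useful critic. The two results match up to constants along the whole trade-off between accuracy and training size.

Section 2 sets up the problem. Section 3 presents the limit on all valid bounds, and Sect. 4 shows that it is attained. Sections 5–8 cover earlier work, limitations and open problems. Proofs are in the appendices.

## 2 Background

This section fixes notation and defines the two objects that we compare: critics and confidence bounds.

### 2.1 Notation

Let $\mathcal A$ be a finite action set, $\mathcal O$ a finite observation set with $|\mathcal O|\ge2$, and $l\ge1$ the horizon. An observation includes the visible state and the latest reward. The history at time $t$ is $X_t=(O_0,A_0,\dots,A_{t-1},O_t)$, and a trajectory is $H=X_l$. We write

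$$\beta:=(l+1)\log|\mathcal O| .$$

An *environment* $M$ specifies the law of $O_0$ and of each $O_{t+1}$ given $(X_t,A_t)$. This covers Markov decision processes (MDPs) and partially observable tasks.

Data are independent trajectories of a behavior policy $\pi_b$, and we evaluate a policy $\pi$. Both policies are known and may depend on the history.

**Assumption 1** (*Support*) If $\pi(a|x)>0$ then $\pi_b(a|x)>0$.

Let $\mathcal H$ be the set of trajectories whose actions are possible under $\pi_b$, and let $P_M$ be the law of $H$ in $M$. We write $Pf$ for the mean of $f$ under $P$. A law on $\mathcal H$ equals some $P_M$ exactly when $A_t$ has conditional law $\pi_b(\cdot|X_t)$ given $X_t$, for every $t$. These constraints are linear, so the set $\mathcal P$ of such laws is compact and convex.

Fix a known function $\chi:\mathcal H\to[-1,1]$, such as the normalized return. The target is $v(M):=\mathbf E[\chi(H)\mid H\sim\pi]$. Define

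$$w_t:=\prod_{k=0}^{t}\frac{\pi(A_k|X_k)}{\pi_b(A_k|X_k)},\qquad Y:=w_{l-1}\chi(H),\qquad W:=\max_{\mathcal H}w_{l-1},$$

with $w_{-1}=1$. Then $v(M)=P_MY$, and ordinary importance sampling (OIS) is the sample mean of $Y$. In the on-policy case $W=1$.

### 2.2 Critics

A *critic* $q$ maps history-action pairs to $[-1,1]$ and is meant to predict $\chi(H)$. Its doubly robust return is

$$Z_q:=Y-\sum_{t=0}^{l-1}\Big(w_t\,q(X_t,A_t)-w_{t-1}\sum_a\pi(a|X_t)\,q(X_t,a)\Big).\tag{1}$$

The $t$th summand has mean zero given $X_t$, so $P_MZ_q=v(M)$. Let $\sigma_M(q)$ be the standard deviation of $Z_q$ under $P_M$. The zero critic gives OIS. The true action-value function removes all variance due to action selection.

**Definition 1** (*learner*) A learner is a possibly randomized map from $N$ trajectories to a critic $\hat q$. The learning curve of a set $\mathcal M$ of environments is
$$\sigma_N(\mathcal M):=\inf_{\hat q}\ \sup_{M\in\mathcal M}\mathbf E_M\,\sigma_M(\hat q).$$

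### 2.3 Confidence bounds

**Definition 2** (*valid bound*) A possibly randomized function $\mathrm{LB}$ of $m$ trajectories is valid at level $\alpha$ if $\Pr_M(\mathrm{LB}>v(M))\le\alpha$ in every environment. Its gap in $M$ is
$$\mathrm{gap}_M(\mathrm{LB}):=\mathbf E_M\big(v(M)-\mathrm{LB}\big)_+ .$$
We write $\mathrm{gap}_m(\mathcal M)$ for the infimum over valid bounds of $\sup_{M\in\mathcal M}\mathrm{gap}_M(\mathrm{LB})$.

Raising $\mathrm{LB}$ to $-1$ preserves validity and cannot increase the gap, so we always do this. A bound may be tailored to be tight on $\mathcal M$, but it must remain correct elsewhere. This is the guarantee given by concentration inequalities for importance sampling (Thomas et al. 2015). Any bound built on RIS with this guarantee is covered, whatever its policy class and whether or not it uses $\pi_b$.

Let $\xi$ be standard normal with distribution function $\Phi$, let $z:=\Phi^{-1}(1-\alpha)$, and put

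$$\kappa_\alpha:=\mathbf E(z-\xi)_+=\int_0^\infty\Phi(z-y)\,dy .$$

For $m$ Gaussian observations with standard deviation $\sigma$, the usual lower bound has gap $\kappa_\alpha\sigma/\sqrt m$.

## 3 Tight confidence bounds imply learnable critics

We now present our first contribution. We explain the idea before stating the results.

### 3.1 Where the exponent comes from

To lower the value by order $m^{-1/2}$ without being noticed, one would like to tilt $P_M$ slightly toward trajectories on which the learned critic's doubly robust return is low. If the critic is wrong, this tilt changes the action probabilities. The tilted law then corresponds to no environment, and validity says nothing about it.

However, a tilt of this size can be produced by replacing only about $\sqrt m$ of the $m$ trajectories. We draw the replacements from a learned model for which the critic is exact. In that model the tilt leaves the action probabilities unchanged, so the result is a legitimate environment.

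The model need not be accurate. Its trajectories only have to pass as real when placed next to $m$ real ones. With $N$ training trajectories, each replacement costs $O(\beta m/N)$ in Kullback–Leibler divergence. All $\sqrt m$ replacements therefore go unnoticed once $N\gg\beta m^{3/2}$.

### 3.2 Theoretical analysis

**Theorem 1** *For every $\alpha\in(0,1)$ and $\delta>0$ there is a constant $C=C(\alpha,\delta)$ with the following property. Let $m\ge C$ and $N\ge C\beta m$, and let $\mathrm{LB}$ be valid at level $\alpha$ on $m$ trajectories. Then there is a learner using $N$ trajectories such that, in every environment $M$,*

$$\mathrm{gap}_M(\mathrm{LB})\ \ge\ \min\Big\{1,\frac{N}{C\beta m^{3/2}}\Big\}\cdot\frac{\kappa_\alpha\,\mathbf E_M\sigma_M(\hat q)-\delta W}{\sqrt m}.\tag{2}$$

**Proof** See "Appendix 1".

One learner serves all environments. If a bound is unusually tight on some set of environments, for whatever reason, a correspondingly good critic can be learned on that set. The constant $C$ does not depend on the horizon, the policies, $\mathcal A$ or $\mathcal O$.

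The constant $\kappa_\alpha$ cannot be raised, as a standard construction shows.

**Proposition 1** *For every $\alpha$, $\delta$ and $l$ there is $C_1$ such that, for $m\ge C_1$ and every learner using at most $m/C_1$ trajectories, some valid bound on $m$ trajectories satisfies, in every $M$,*
$$\sqrt m\,\mathrm{gap}_M(\mathrm{LB})\le\kappa_\alpha\mathbf E_M\sigma_M(\hat q)+\delta W .$$

**Proof** See "Appendix 2".

Taking suprema over a class locates its optimal confidence bound on its learning curve.

**Corollary 1** *For every set $\mathcal M$ of environments and every $m\ge\max\{C,C_1\}$,*
$$\kappa_\alpha\,\sigma_{\lceil C\beta m^{3/2}\rceil}(\mathcal M)-\delta W\ \le\ \sqrt m\,\mathrm{gap}_m(\mathcal M)\ \le\ \kappa_\alpha\,\sigma_{\lfloor m/C_1\rfloor}(\mathcal M)+\delta W .$$

Theorem 1 also constrains point estimators that are approximately median-unbiased.

**Corollary 2** *Let $C=C(1/2,\delta)$ and $m\ge C$. Suppose that in every environment each of the events $\pm(\mathrm{EST}-v(M))>\delta W/\sqrt m$ has probability at most $1/2$. Then some learner using $\lceil C\beta m^{3/2}\rceil$ trajectories satisfies, in every $M$,*
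$$\sqrt m\,\mathbf E_M|\mathrm{EST}-v(M)|\ \ge\ \mathbf E|\xi|\cdot\mathbf E_M\sigma_M(\hat q)-4\delta W .$$

**Proof** Apply Theorem 1 to $\mathrm{EST}-\delta W/\sqrt m$, and to $-\mathrm{EST}-\delta W/\sqrt m$ with $-\chi$ in place of $\chi$. Negate the second critic, choose between the two learners by a fair coin, and add the inequalities. Finally, $2\kappa_{1/2}=\mathbf E|\xi|$. ∎

## 4 Correcting sampling error before a critic is learnable

Our second contribution shows that the room left by Theorem 1 can be fully used.

### 4.1 Trajectories that check one another

Let the first action be a uniformly random triple $(g,u,c)$, consisting of a group $g\in\{1,\dots,n\}$, a vector $u\in\mathbb F_2^d$ and a bit $c$. The environment responds with $F=B_gu$, where $B_g$ is an unknown symmetric binary matrix. The return is $(-1)^{c+e\cdot F}$, where $e$ is the first unit vector.

The value is zero because $F$ ignores $c$. A valid bound cannot assume this, and for large $d$ it will hardly ever see the same $(g,u)$ twice. However, any two trajectories in one group satisfy

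$$u\cdot F'=u'\cdot F.\tag{3}$$

An environment whose response depends on $c$ must often violate (3). About $m^2/n$ pairs are available for this test, so the value can be certified to within order $n/m^2$. Predicting the return requires about $d$ trajectories per group, or $nd$ in total.

### 4.2 Theoretical analysis

**Theorem 2** *For all $\alpha,\delta\in(0,1)$ there is $C_2=C_2(\alpha,\delta)$ with the following property. Let $l$ and $\mathcal O$ satisfy $\beta\ge C_2$, and let $m\ge2$ and $N\ge\beta m$. There are an on-policy problem with $\chi\in\{-1,1\}$ and a set $\mathcal M$ of deterministic environments such that*

$$\mathrm{gap}_m(\mathcal M)\le\frac{C_2N}{\beta m^2}\qquad\text{and}\qquad\sigma_N(\mathcal M)\ge1-\delta .$$

**Proof** See "Appendix 3".

The Monte Carlo return has standard deviation one in these environments, so the second inequality says that critics are almost useless.

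The two theorems give the trade-off announced in the abstract. Take $m$, $\beta$ and $N/(\beta m)$ larger than suitable constants. Over all on-policy problems and classes with $\sigma_N(\mathcal M)\ge1/2$,

$$\inf\ \mathrm{gap}_m(\mathcal M)\ \asymp\ \min\Big\{\frac1{\sqrt m},\ \frac{N}{\beta m^2}\Big\},\tag{4}$$

with constants depending only on $\alpha$. The lower bound is Theorem 1 with $\delta=\kappa_\alpha/4$. The upper bound follows from Theorem 2 and Hoeffding's inequality. In particular, the training size $\beta m^{3/2}$ in Corollary 1 has the optimal order.

Three natural strengthenings of Theorem 1 are false.

**Proposition 2** *Fix $\alpha,\delta\in(0,1)$. There are on-policy problems with $\chi\in\{-1,1\}$ and classes $\mathcal M$ on which gap $O(1/m)$ is attainable in each of the following situations.*

1. *The evaluator chooses its own actions, $\beta$ is bounded, and $\sigma_N(\mathcal M)\ge1-\delta$ for an arbitrarily large prescribed $N$.*
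2. *The bound need only be valid in MDPs, $\beta=O(\log N)$, and $\sigma_N(\mathcal M)\ge1-\delta$ for an arbitrarily large prescribed $N$.*
3. *The bound is valid and runs in polynomial time, while all polynomial-size critics have $\sigma_M(q)\ge1-o(1)$ as $\beta\to\infty$. This item assumes a permutation that is one-way against polynomial-size circuits.*

**Proof** See "Appendix 4".

The first item bears on the data-collection question of Hanna et al. (2021, Sect. 9.1). For large $N$, choosing the actions gives gap $O(1/m)$ on a class where every valid bound computed from independent trajectories has worst-case gap $\Omega(m^{-1/2})$.

## 5 Related work

We review work on estimated behavior policies, on lower bounds, and on the relation between testing and learning.

### 5.1 Importance sampling with an estimated behavior policy

Henmi et al. (2007) and Hanna et al. (2021) show that estimating the sampling distribution does not increase asymptotic variance. Zhou et al. (2025) interpret history-dependent estimation as a projection and relate it to doubly robust estimation. Su et al. (2023) determine the dimensions in which an estimated logistic propensity score helps. These works analyze specific estimators, whereas Theorem 1 concerns every valid bound.

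### 5.2 Lower bounds for policy evaluation

Jiang and Li (2016) and Kallus and Uehara (2020) identify the variance of (1) with the true critic as the efficiency bound for history-dependent environments. That bound is zero in deterministic environments, however complex they are. Robins and Ritov (1997) and Wang et al. (2017) show that importance sampling is essentially unimprovable over unstructured classes. Wang (2026) studies instance-optimal sequential certification from history-dependent logs.

The closest work is that of Mou et al. (2022). For one-step problems they prove local minimax bounds, up to constants, which exceed the efficient variance when the sample is small relative to the complexity of a function class. Their bounds concern the worst case over a neighborhood and apply to arbitrary estimators. Ours require validity. In exchange they hold in each environment, for any horizon and any class, with the exact constant, and they produce a learner.

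### 5.3 Testing and learning

Vadhan (2017) and Kothari and Livni (2018) turn tests that refute random labels into learners. The latter reduction is efficient and uses order $m^3$ examples. Kong and Valiant (2018) estimate explainable variance before prediction is possible. Axelrod et al. (2020) show that samples can be forged before their distribution is learnable, an idea close to that of Sect. 3.1.

Several of our tools are known. Lemma 1 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The Gaussian power calculation is classical (van der Vaart 1998), and Proposition 1 is in the spirit of Romano and Wolf (2000). Identity (3) underlies the key distribution scheme of Blom (1985). A factor equal to the length of a certificate also appears in the communication bounds of Aaronson (2006). To our knowledge, the reduction (2) and the law (4) are new.

## 6 Discussion of limitations

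The learner in Theorem 1 comes from a minimax argument and is not a practical algorithm. Proposition 2 indicates that no efficient version exists in general. The same proposition shows that validity beyond MDPs is essential. Our results therefore describe methods with the model-free guarantees of importance sampling, and do not constrain those that rely on the Markov property.

The error $\delta W$ is additive, and we have not optimized the dependence of $C$ on $\delta$. The theorem is most informative when the learnable standard deviation is comparable to $W$. The environments of Theorem 2 are constructed for the proof, and we make no claim that RIS attains (4).

## 7 Future work

A version of (2) with multiplicative error would cover very large importance weights and rapidly vanishing learning curves. It would also be useful to know whether physical symmetries can play the role of identity (3) in control tasks. Finally, Proposition 2 leaves open what governs the best bound when the evaluator chooses its actions.

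## 8 Conclusion

Sampling error can be removed, with a guarantee, before a critic is learnable, but only by a limited margin. Whatever a valid bound achieves from $m$ independent trajectories, a critic trained on order $\beta m^{3/2}$ trajectories also achieves, and no smaller order suffices in general.

## Appendix 1: Proof of Theorem 1

Divide $Y$, $Z_q$, $v$ and $\mathrm{LB}$ by $W$. We may then assume $|Y|\le1$ and prove (2) with $W=1$. All relevant quantities depend on $M$ only through $P=P_M$, so we index them by $P\in\mathcal P$. We prove (2) on average under an arbitrary prior and then remove the prior.

### Appendix 1.1: Forging trajectories

Draw $P$ from a prior on $\mathcal P$, and draw $H_1,H_2,\dots$ independently from $P$. Let $V:=\lfloor m^2v(P)\rfloor/m^2$. For integers $k\ge0$ and $1\le j\le m$, define

$$D_0:=H_{1:k},\qquad D:=H_{k+1:k+m},\qquad E:=H_{k+m+1:k+m+j}.$$

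Let $\bar P:=\mathbf E[P\mid D_0]$, which lies in $\mathcal P$ by convexity. Let $\bar E$ consist of $j$ independent draws from $\bar P$, independent of everything else given $D_0$.

**Lemma 1** *For some $k<N$, the Kullback–Leibler divergence of the law of $(D_0,V,D,E)$ from that of $(D_0,V,D,\bar E)$ is at most $3j\beta m/N$.*

**Proof** Write $\mathrm{Ent}$ for Shannon entropy and put $h_k:=\mathrm{Ent}(H_{k+1}\mid H_{1:k})$. Expand $h_k$ by the chain rule along the trajectory. The actions contribute $\sum_t\mathbf E\,\mathrm{Ent}(\pi_b(\cdot|X_t))$, which does not depend on $k$. The observations contribute an amount in $[0,\beta]$. Hence any two of the $h_k$ differ by at most $\beta$.

Each entry of $E$ has law $\bar P$ given $D_0$, so the divergence equals $jh_k-\mathrm{Ent}(E\mid D_0,V,D)$. The trajectories are exchangeable given $V$, and conditioning reduces entropy. By the chain rule, the divergence is therefore at most

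$$j\big[h_k-\mathrm{Ent}(H_{k+2m+1}\mid V,H_{1:k+2m})\big]=j\big[h_k-h_{k+2m}+I(V;H_{k+2m+1}\mid H_{1:k+2m})\big].$$

Sum over $k=0,\dots,N-1$. The entropy differences sum to $\sum_{i=0}^{2m-1}(h_i-h_{N+i})\le2\beta m$. The mutual informations sum to at most $\mathrm{Ent}(V)\le\log(2m^2+1)\le\beta m$, since $\beta\ge\log4$. Some $k$ does at least as well as the average. ∎

### Appendix 1.2: A tilt that preserves the policy

**Lemma 2** *Let $\bar P\in\mathcal P$ and $\varepsilon\in(0,1)$. There are a critic $\bar q$ and a function $G$ on $\mathcal H$ such that, with $s^2:=\bar PG^2$:*

1. *$|G|\le3/\varepsilon$, $\ \bar PG=0$ and $\bar P(GY)=s^2$;*
2. *$\sigma_{\bar P}(\bar q)-\varepsilon\le s\le1$;*
3. *$(1-\theta G)\bar P\in\mathcal P$ for $\theta:=\varepsilon/6$.*

**Proof** Take an environment that generates $\bar P$. Let $\bar q(x,a)$ be its expected value of $\chi$ when $a$ is taken at $x$ and $\pi$ is followed afterwards. All expectations below are under $\bar P$. Put

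$$\Delta_0:=\mathbf E[Y|X_0]-\bar PY,\qquad\Delta_t:=\mathbf E[Y|X_t]-\mathbf E[Y|X_{t-1},A_{t-1}]\quad(1\le t\le l).$$

These are the increments of the Doob martingale of $Y$ at the observation steps, and $|\Delta_t|\le2$. Since $\mathbf E[Y|X_t,A_t]=w_t\bar q(X_t,A_t)$ before rescaling, the summands in (1) are the increments at the action steps. Thus $Z_{\bar q}-\bar PY=\sum_t\Delta_t$, and $\bar\sigma:=\sigma_{\bar P}(\bar q)\le1$.

Let $S$ be the first $t$ with $|\Delta_0+\dots+\Delta_t|>1/\varepsilon$, or infinity if there is none. Set $G:=\sum_{t\le S}\Delta_t$ on the support of $\bar P$, and $G:=0$ elsewhere. Then $|G|\le1/\varepsilon+2$. Orthogonality of martingale increments gives the rest of item 1, and also $s\le\bar\sigma$.

The conditional variance of $Y$ at time $S$ is at most one. By Kolmogorov's maximal inequality,

$$\bar\sigma^2-s^2=\mathbf E\sum_{t>S}\Delta_t^2\le\Pr(S<\infty)\le\varepsilon^2,$$

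which gives item 2.

Finally, $1-\theta G$ lies in $[1/2,3/2]$ and has mean one. Also $\mathbf E[G|X_t,A_t]=\mathbf E[G|X_t]$ for every $t$. The tilt therefore leaves the conditional law of each action unchanged. ∎

### Appendix 1.3: The bound under a prior

Choose $\varepsilon\in(0,1)$ and $K>0$ so that

$$2\varepsilon\kappa_\alpha+\int_K^\infty\Phi(z-y)\,dy\le\delta/2 .$$

Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$ with $\alpha,\varepsilon,K$ fixed, uniformly in everything else. Set

$$\lambda:=\min\Big\{1,\frac N{C\beta m^{3/2}}\Big\},\qquad j:=\big\lceil\lambda\sqrt{Cm}\,\big\rceil .$$

The hypotheses give $\lambda\ge m^{-1/2}$ and $j\le m$. They also give $3j\beta m/N\le6/\sqrt C$. Take $k$ from Lemma 1. By Pinsker's inequality,

$$\mathrm{TV}\big((D_0,V,D,E),\,(D_0,V,D,\bar E)\big)=o(1).\tag{5}$$

The learner reads $D_0$ and outputs the critic $\bar q$ that Lemma 2 assigns to $\bar P$. Let $G$, $s$ and $\theta$ be as in that lemma, and put $\omega:=s\,\mathbf 1\{s\ge\varepsilon\}\in[0,1]$.

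We have $\sigma_P^2(\bar q)\le P(Z_{\bar q}-\bar PY)^2$. The right side has conditional mean $\sigma^2_{\bar P}(\bar q)$ given $D_0$. Jensen's inequality and Lemma 2 give

$$\mathbf E\,\omega\ge\mathbf E\,\sigma_P(\bar q)-2\varepsilon .\tag{6}$$

*Step 1: moments of $P$ and $\bar P$ agree.* For a function $f$ determined by $D_0$,

$$\mathbf E(Pf-\bar Pf)^2=\mathbf E\big[(f(H_{k+1})-\bar Pf)(f(E_1)-\bar Pf)\big].$$

The right side vanishes if $E_1$ is replaced by $\bar E_1$. By (5), it is $o(1)$ for each of the bounded functions $f=Y,G,G^2$. By Markov's inequality there is $\rho=o(1)$ such that the event

$$\mathcal G:=\{|Pf-\bar Pf|\le\rho\ \text{ for }f=Y,G,G^2\}$$

has probability $1-o(1)$.

*Step 2: an alternative environment.* Fix $y\in[0,\lambda K]$. Put $\tau:=y/(\theta s\sqrt m)$ if $s\ge\varepsilon$, and $\tau:=0$ otherwise. Then

$$\tau\le\tau_*:=\frac{\lambda K}{\theta\varepsilon\sqrt m}=o(1).$$

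Define

$$Q:=(1-\tau)P+\tau(1-\theta G)\bar P,\qquad Q':=(1-\tau)P+\tau\,\frac{1-\theta G}{1-\theta PG}\,P .$$

Lemma 2 and convexity give $Q\in\mathcal P$. The law $Q'$ need not lie in $\mathcal P$.

Put $r:=m^{-2}+\tau_*\rho$, and note that $\sqrt m\,r=\lambda\cdot o(1)$. On $\mathcal G\cap\{s\ge\varepsilon\}$,

$$v(Q)=v(P)+\tau(\bar PY-PY)-\tau\theta s^2\ \le\ t_y:=V-\frac{ys}{\sqrt m}+r .$$

Let $\varphi$ be the probability that $\mathrm{LB}>t_y$, as a function of the $m$ input trajectories. This function is determined by $(D_0,V)$. Validity at $Q$ gives

$$\mathbf E[\omega\,Q^m\varphi]\le\alpha\,\mathbf E\omega+o(1).\tag{7}$$

*Step 3: passing from $Q$ to $Q'$.* Consider the following procedure, applied to $D$ and a list of spare trajectories. Mark each entry of $D$ independently with probability $\tau$. Scan the spare list, accepting a trajectory $h$ with probability $\frac23(1-\theta G(h))\in[\frac13,1]$. Replace the marked entries by successive accepted trajectories.

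Condition on $(P,D_0)$. An infinite spare list drawn from $\bar P$ yields a sample from $Q^m$, and one drawn from $P$ yields a sample from $Q'^m$. In both cases, Markov's inequality shows that more than $j$ spares are needed with probability at most $3\tau_*m/j=o(1)$.

The rule of the procedure, the weight $\omega$ and the function $\varphi$ depend only on $(D_0,V)$. Applying the procedure with the lists $\bar E$ and $E$, we conclude from (5) and (7) that

$$\mathbf E[\omega\,Q'^m\varphi]\le\alpha\,\mathbf E\omega+o(1).\tag{8}$$

*Step 4: passing from $Q'$ to $P$.* We have $dQ'/dP=1+\zeta$, where

$$\zeta=-\frac{\tau\theta\,(G-PG)}{1-\theta PG},\qquad P\zeta=0,\qquad|\zeta|\le2\tau_* .$$

On $\mathcal G\cap\{s\ge\varepsilon\}$, we also have $mP\zeta^2=y^2+o(1)$.

Let $L:=dQ'^m/dP^m$. Along any sequence of such instances with $C\to\infty$ and $y\to y_0$, Taylor expansion and Lindeberg's theorem show that $\log L$ converges in law under $P^m$ to $y_0\xi-y_0^2/2$. Put $c_y:=\exp(yz-y^2/2)$. Since $y$ lies in the compact interval $[0,K]$, we obtain, uniformly on this event,

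$$P^m(1-c_yL)_+=\mathbf E\big(1-c_ye^{y\xi-y^2/2}\big)_++o(1)=\Phi(y-z)-c_y\alpha+o(1).$$

Every $\varphi$ with values in $[0,1]$ satisfies $P^m\varphi\le c_yQ'^m\varphi+P^m(1-c_yL)_+$. Multiply by $\omega$, average, and use (8) and the boundedness of $c_y$. This gives

$$\mathbf E\big[\omega\,\mathbf 1\{\mathrm{LB}(D)\le t_y\}\big]\ge\Phi(z-y)\,\mathbf E\omega-o(1).\tag{9}$$

*Step 5: integration.* Since $V\le v(P)$, the event $\mathrm{LB}\le t_y$ implies $\sqrt m\,(v(P)-\mathrm{LB}+r)\ge ys$. Hence

$$\sqrt m\,\big((v(P)-\mathrm{LB})_++r\big)\ge\omega\int_0^{\lambda K}\mathbf 1\{\mathrm{LB}\le t_y\}\,dy .$$

The function $\Phi(z-y)$ decreases in $y$, so its integral over $[0,\lambda K]$ is at least $\lambda$ times its integral over $[0,K]$. By (9), (6) and the choice of $\varepsilon$ and $K$,

$$\sqrt m\,\mathbf E(v(P)-\mathrm{LB})_+\ge\lambda\big(\kappa_\alpha\mathbf E\sigma_P(\bar q)-\delta/2-o(1)\big).\tag{10}$$

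Fix $C$ so large that the $o(1)$ term is at most $\delta/2$.

### Appendix 1.4: Removing the prior

Deterministic learners form a compact finite-dimensional cube, and $\mathcal P$ is compact. The payoff

$$\Psi(\hat q,P):=\lambda\big(\kappa_\alpha\mathbf E_P\sigma_P(\hat q)-\delta\big)-\sqrt m\,\mathrm{gap}_P(\mathrm{LB})$$

is jointly continuous. By (10), every prior admits a learner whose average payoff is at most zero.

A zero-sum game with continuous payoff on compact metric strategy spaces has a value and optimal mixed strategies (Glicksberg 1952). Hence one randomized learner has expected payoff at most zero against every $P\in\mathcal P$. This is (2). ∎

## Appendix 2: Proof of Proposition 1

Rescale by $W$ as before, so that $|Z_q|\le\Gamma:=2l+1$. Train the critic and condition on it. Write $\sigma:=\sigma_M(\hat q)$. Let $\bar Z$ and $\hat\sigma$ be the empirical mean and standard deviation of $Z_{\hat q}$ on the remaining $m'$ trajectories. Define

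$$\mathrm{LB}:=\bar Z-\frac{z\hat\sigma+\delta/2}{\sqrt{m'}},\qquad U:=\sqrt{m'}\,(\bar Z-v)-z\hat\sigma .$$

The Wasserstein-1 distance between $\sqrt{m'}(\bar Z-v)$ and $\sigma\xi$ is zero if $\sigma=0$. Otherwise it is at most $\mathbf E|Z_{\hat q}-v|^3/(\sigma^2\sqrt{m'})\le2\Gamma/\sqrt{m'}$ (Goldstein 2010). Boundedness also gives $\mathbf E|\hat\sigma-\sigma|\to0$ uniformly. Thus $U$ is within $o(1)$ of $\sigma(\xi-z)$ in this distance, uniformly as $C_1\to\infty$. It follows that

$$\Pr(\mathrm{LB}>v)=\Pr(U>\delta/2)\le1-\Phi\big(z+\delta/(4\Gamma)\big)+o(1)\le\alpha$$

for large $C_1$. Moreover,

$$\sqrt{m'}\,\mathbf E(v-\mathrm{LB})_+=\mathbf E(\delta/2-U)_+\le\kappa_\alpha\sigma+\delta/2+o(1).$$

Average over $\hat q$ and use $m/m'=1+o(1)$. ∎

## Appendix 3: Proof of Theorem 2

We first record a lower bound on the standard deviation achieved by any critic.

**Lemma 3** *Let $\pi=\pi_b$ and $\chi\in\{-1,1\}$. Suppose that in $M$, for some $t$, $\mathbf E[\chi|X_t]=0$ and $\chi$ is determined by $(X_t,A_t)$. Then $\sigma_M(q)\ge1-\mathbf E[\chi\,q(X_t,A_t)]$.*

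**Proof** The variable $\chi$ has mean zero and variance one, so $\sigma_M(q)\ge\mathbf E[\chi Z_q]$. In (1), the earlier summands and the second part of the $t$th summand are functions of $X_t$. The later summands have mean zero given $(X_t,A_t)$. All of these are orthogonal to $\chi$. ∎

*Construction.* Put $d:=l\lfloor\log_2|\mathcal O|\rfloor$, so that $\beta/3\le d\le2\beta$. Put $n:=\lceil4N/(\delta d)\rceil$, so that $m\le n\le24N/(\delta\beta)$.

Let $\mathcal A:=\{1,\dots,n\}\times\mathbb F_2^d\times\mathbb F_2$, and let the policy be uniform at every history. Write $A_0=(g,u,c)$. Fix a surjection $\mathcal O^l\to\mathbb F_2^d$, and let $F$ be the image of $(O_1,\dots,O_l)$. Set $\chi:=(-1)^{c+e\cdot F}$.

The class $\mathcal M$ has one member for each tuple $(B_1,\dots,B_n)$ of symmetric matrices over $\mathbb F_2$. That member starts from a fixed observation and emits a fixed preimage of $F=B_gu$. Every member has value zero.

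*The test controls the value in every environment.* Fix any environment, possibly stochastic. Let $p_g$ be the probability that two independent trajectories in group $g$ violate (3), and let $p$ be the average of the $p_g$.

Draw $g,u,u',c'$ uniformly. Draw conditionally independent responses $F_0,F_1,F'$ to the first actions $(g,u,0)$, $(g,u,1)$ and $(g,u',c')$. The failure probabilities of the pairs $(F_0,F')$ and $(F_1,F')$ sum to $2p$. If both pairs pass, then $u'\cdot(F_0+F_1)=0$. Since $u'$ is independent of $(F_0,F_1)$, we get $\frac12\Pr(F_0\ne F_1)\le2p$. Therefore

$$|v|=\tfrac12\big|\mathbf E[(-1)^{e\cdot F_0}-(-1)^{e\cdot F_1}]\big|\le4p .$$

*The bound is valid.* Let $J$ be the number of groups that occur at least twice in the data. Test the first two trajectories of each such group. If $J\ge1$ and all tests pass, output

$$\mathrm{LB}:=-\min\{1,\,4\log(1/\alpha)/J\}.$$

Otherwise output $-1$.

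Given the group labels, the tests are independent. Given $J$, the tested groups form a uniformly random $J$-subset. By Maclaurin's inequality, the average of $\prod(1-p_g)$ over such subsets is at most $(1-p)^J$. The event $\mathrm{LB}>v$ requires both that $p>\log(1/\alpha)/J$ and that all tests pass. Its probability given $J$ is therefore at most $\alpha$.

*The gap on $\mathcal M$.* By symmetry of the $B_g$, all tests pass. Since $2\le m\le n$,

$$\mu:=\mathbf EJ\ge n\binom m2n^{-2}(1-1/n)^{m-2}\ge\frac{m^2}{12n}.$$

Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan 1983), so $\mathrm{Var}\,J\le\mu$. Chebyshev's inequality gives

$$\mathbf E\frac1{J+1}\le\frac2\mu+\Pr(J<\mu/2)\le\frac6\mu .$$

The gap is thus at most $(1+8\log(1/\alpha))\cdot72n/m^2\le C_2N/(\beta m^2)$.

*Critics cannot be learned.* Draw the $B_g$ independently and uniformly. Consider $N$ training trajectories and a fresh first action $(g,u,c)$. Let $k$ be the number of training trajectories in group $g$, and let $\mathcal U$ be the span of their vectors.

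By Markov's inequality, $\Pr(k>d/2)\le2N/(nd)\le\delta/2$. Given $k$, each of the events $u\in\mathcal U$ and $e\in\mathcal U$ has probability at most $2^{k-d}$. For large $C_2$, with probability at least $1-\delta$ neither occurs.

In that case the images of $u$ and $e$ in $\mathbb F_2^d/\mathcal U$ are nonzero, so they are equal or linearly independent. Hence there is $\psi$ orthogonal to $\mathcal U$ with $\psi\cdot u=\psi\cdot e=1$. The map $B_g\mapsto B_g+\psi\psi^\top$ preserves the prior and the training data, and it flips the fresh return.

Consequently, the prior average of $\mathbf E[\chi\,\hat q(X_0,A_0)]$ is at most $\delta$ for every learner. Lemma 3 gives $\sigma_N(\mathcal M)\ge1-\delta$. ∎

## Appendix 4: Proof of Proposition 2

All policies below are uniform. Suppose that $J$ independent tests each fail with probability $p$, and that $|v|\le Ap$. Output $-A\log(1/\alpha)/J$ when all pass, and $-1$ otherwise. As in "Appendix 3", this bound is valid. In each class below $v=0$ and all tests pass, so it suffices to find order $m$ tests with $A$ constant.

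*Item 1.* Use the class of Theorem 2. Run $\lfloor m/2\rfloor$ antithetic pairs with first actions $(g,u,0)$ and $(g,u,1)$, where $(g,u)$ is uniform. A pair passes if its returns cancel. In every environment $|v|\le p$.

*Item 2.* Let $l=3$, $k=\lceil2/\delta\rceil$, $n=\lceil2N/\delta\rceil$ and $\mathcal O=\{1,\dots,n\}\times\{-1,0,1\}$. The action $A_0$ specifies a uniform group $g$ and, independently with probability $1/k$, an *audit*. The action $A_2$ specifies a uniform sign $c$. Let $\chi$ be the second coordinate of $O_3$.

For $f\in\{-1,1\}^n$, the corresponding finite-horizon MDP emits $O_1=(g,f_g)$ in an audit and $O_1=(g,0)$ otherwise. It then emits $O_2=(g,0)$ and $O_3=(g,cf_g)$. A trajectory passes if $O_2=(g,0)$ and, in an audit, $\chi$ equals $c$ times the second coordinate of $O_1$.

In any MDP, on the event $O_2=(g,0)$, the mean $\mathbf E[\chi|X_2]$ is a function $\nu(g)$. Hence

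$$|v-\mathbf E\nu(g)|\le2p,\qquad|\mathbf E[\chi\mid\text{audit}]-\mathbf E\nu(g)|\le2kp .$$

Since $c$ is independent of $X_2$, we also have $|\mathbf E[\chi\mid\text{audit}]|\le2kp$. Thus $|v|\le6kp$.

For uniform $f$, the sign $f_g$ is uniform given the training data and $(X_2,A_2)$, unless there is an audit or $g$ occurred in training. Those events have probability at most $1/k+N/n\le\delta$. Apply Lemma 3 with $t=2$.

*Item 3.* Let $f$ be a one-way permutation of $\mathbb F_2^d$, and let $l=1$ and $\mathcal O=\mathbb F_2^d$. On action $(y,u,c)$, the environment emits $F=f^{-1}(y)$. Set $\chi:=(-1)^{c+u\cdot F}$. A trajectory passes if $f(F)=y$, so $|v|\le2p$ in every environment.

By the theorem of Goldreich and Levin (1989), polynomial-size circuits given uniform $(y,u)$ predict $u\cdot f^{-1}(y)$ with only negligible advantage. Lemma 3 completes the proof. ∎
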